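# Forecasting Nonlinear Moving Averages Without Recurrence: Sharp Subpolynomial Rates

Claude

*Autonomous unpublished manuscript*

## 1 Recurrence versus lag regression: main results

This section describes two broad families of nonrecurrent forecasters and gives the best rate available to each. An example shows what is at stake. Let $\varepsilon_t$ be i.i.d. uniform on $[-1,1]$ and

$$Y_t=\varepsilon_t+\tfrac14\max(\varepsilon_{t-1},0)^2. \tag{1}$$

A recurrent neural network (RNN) fitted to $T$ observations forecasts this series with excess risk polynomially small in $T$. We prove that no tree ensemble, Gaussian kernel machine, tensor-product sieve or one-hidden-layer network of polynomial size and weights does so. Their risk is at least $\exp(-C\sqrt{\log T})$, whichever lags they use and however they are trained.

Chen et al. (2026) study RNNs under the model

$$Y_t=f(Y_{t-1},\dots,Y_{t-p},\varepsilon_{t-1},\dots,\varepsilon_{t-q},X_{t-1})+\varepsilon_t,\qquad Y_t\in\mathbb R^r,\ X_t\in\mathbb R^k. \tag{2}$$

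They derive risk bounds and conclude that, under invertibility, recurrence converges faster than regression on a long autoregressive truncation. To know whether this advantage is intrinsic, one needs lower bounds for the competitors. Minimax arguments cannot supply them, since those apply equally to the RNN.

Write $Z_t=(Y_t,X_t)\in\mathbb R^d$, with $d=r+k$, and $m_t=Y_t-\varepsilon_t$. Invertibility means here that, for some $\theta\in(0,1)$,

$$|f(y,w,x)-f(y,w',x)|_\infty\le\theta|w-w'|_\infty. \tag{3}$$

In the settings below, $m_t$ is then the conditional mean of $Y_t$ given the observed past. A forecaster $g=g(Z_{t-1},Z_{t-2},\dots)$ has excess risk $R(g)=\mathbb E\|g-m_t\|^2$. A fitted forecaster is evaluated on an independent copy of the process.

The first family may be trained in any way, but does not compose nonlinearities across time.

**Definition 1** (Shallow Forecasters). *For a scalar series, let $\mathcal G(N,b)$ consist of sums of at most $N$ units, each of one of the forms*

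$$\prod_j u_j(Y_{t-j},\dots,Y_{t-j-b+1}),\qquad \sigma\Big(\sum_{j\ge1}u_j(Y_{t-j},\dots,Y_{t-j-b+1})\Big).$$

*A product unit has any finite number of bounded measurable complex factors. In a ridge unit the $u_j$ are real and measurable, $\sum_j\|u_j\|_\infty\le N$, and $\sigma$ is $N$-Lipschitz. All these functions may differ between units. Set $\mathcal E(N,b)=\inf_{g\in\mathcal G(N,b)}R(g)$.*

Already with $b=1$, this class contains the methods listed after (1), as well as additive and projection-pursuit autoregressions. It also contains two common simplifications of an RNN.[^1]

[^1]: The first is a linear recurrence $H_t=WH_{t-1}+\rho(Y_{t-1})$ with an arbitrary encoder $\rho$ and a one-hidden-layer output map. Each output neuron is a ridge unit once $N$ bounds its Lipschitz constant and its summed impulse response. The second is a GRU whose gates and candidate state depend only on the input, followed by a linear output map. With $w$ states run for $\ell$ periods, it is a sum of at most $w\ell$ product units.

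**Assumption 1.** *$Y_t=\varepsilon_t+f(\varepsilon_{t-1})$. The $\varepsilon_t$ are i.i.d., centered and supported on $[-1,1]$, with a density bounded away from zero on compact subsets of $(-1,1)$. The function $f:\mathbb R\to\mathbb R$ is $\theta$-Lipschitz with $\theta<1$. On some subinterval of $(-1,1)$ it is $C^3$ and not affine.*

Call a point of $(-1,1)$ a *knot* if $f$ agrees locally on each side of it with a $C^\infty$ function and some derivative jumps there. Model (1), with $f$ continued linearly beyond $1$, satisfies Assumption 1 and has a knot at zero.

**Theorem 1.** *Under Assumption 1 there are $c,C>0$, depending only on the model, with the following properties.*

*(i) For all $N\ge3$ and $1\le b\le\log N$, we have $\mathcal E(N,b)\le C\exp(-c\sqrt{b\log N})$.*

*(ii) If $f$ has a knot, then for all such $N$ and $b$,*

$$\mathcal E(N,b)\ge\exp\big(-C\sqrt{b\log N}\big). \tag{4}$$

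*If $f$ merely fails to be $C^\infty$ on $(-1,1)$, then for each $b$, (4) holds for infinitely many $N$.*

*(iii) If $\mathcal E(N,b)=O(N^{-a})$ for some $a>0$ and some fixed $b$, then every compact $K\subset(-1,1)$ has a constant $C_K$ such that*

$$\sup_K|f^{(j)}|\le\exp(C_Kj^2)\quad\text{for all } j\ge1. \tag{5}$$

*Conversely, if (5) holds on a neighborhood of $[-1,1]$, then $\mathcal E(N,1)=O(N^{-a})$ for some $a>0$.*

Theorem 1 applies to each individual model. Apart from behavior at the two endpoints, part (iii) identifies exactly which models under Assumption 1 admit shallow forecasts with a polynomial rate. Every finitely smooth one is excluded. In the presence of a knot, parts (i) and (ii) show that a polynomial rate requires $b\gtrsim\log N$, which is the order of the entire relevant history.

The second family permits arbitrary nonlinear features, but fixes them in advance and trains only a linear output. It includes all linear sieves, random features and linearized networks. It also includes reservoirs started $\ell$ periods before the forecast.

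**Definition 2** (Fixed Features). *Fix $p\ge q\ge1$, $r\ge1$, $k\ge0$, $\beta>1$, $B\ge1$, $\theta\in(0,1)$ and $0<\kappa\le q^{-1}\log(1/\theta)$. Let $\mathcal P$ be the class of stationary processes satisfying (2), (3) and the following conditions:*

- *$|Z_t|_\infty\le1$, $|\varepsilon_t|_\infty\le1$ and $\mathbb E[\varepsilon_t\mid Z_s,\ s<t]=0$.*
- *$Z_t$ has strong mixing coefficients $\alpha(j)\le e^{-\kappa j}$.*
- *$B$ bounds $|f(0)|_\infty$, the partial derivatives of $f$ of orders $1,\dots,\lceil\beta\rceil-1$, and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of top order.*

*With $V$ ranging over spaces of dimension at most $N$ of bounded measurable functions of $(Z_{t-1},\dots,Z_{t-\ell})$, put*

$$\mathcal W(N,\ell)=\inf_V\ \sup_{P\in\mathcal P}\ \inf_{g\in V}R(g),\qquad \Gamma=\beta\sqrt{\frac{8\log(1/\theta)}{q(r+k)}}.$$

**Theorem 2.** *(i) As $N\to\infty$, uniformly in $\ell\ge1$,*

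$$\mathcal W(N,\ell)\ge\ell^{-2\beta}\exp\big(-(\Gamma+o(1))\sqrt{\log N}\big).$$

*(ii) A space of at most $N$ trigonometric features in $O(\sqrt{\log N})$ lags has worst-case approximation risk at most $\exp(-(\Gamma-o(1))\sqrt{\log N})$. Least squares over a finite subset of such a space, with $N\le T$, attains*

$$\sup_{\mathcal P}\mathbb E R(\widehat g)\le\exp\big(-(\Gamma-o(1))\sqrt{\log T}\big).$$

Thus $\Gamma$ is the exact exponent for regression on at most $T$ fixed features of polylogarithmically many lags. No polynomial number of features of $T^{o(1)}$ lags gives a polynomial rate. The usual truncation calculation balances $\theta^{2\ell/q}$ against $T^{-2\beta/(2\beta+\ell d)}$. It yields the smaller exponent $\Gamma/\sqrt{2\beta}$, so it is not the correct benchmark.

For comparison we record the recurrent rate. It follows from standard arguments, and we claim no novelty for it.

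**Proposition 1.** *Let $d_0=(p+q)r+k$. Least squares over a suitable class of RNNs with a multilayer ReLU cell attains $\sup_{\mathcal P}\mathbb ER(\widehat g)\lesssim T^{-2\beta/(2\beta+d_0)}\log^6T$. Under Assumption 1 it attains $T^{-2/3}\log^6T$.*

Related upper bounds appear in Kohler and Krzyżak (2020) and Chen et al. (2026), and Deng et al. (2026) obtain minimax rates, up to logarithms, for nonparametric GARCH. Gonon et al. (2023) give approximation bounds for random reservoirs under Fourier-type conditions on the target. The quantity $\exp(\log^2(1/\delta))$ is familiar from the metric entropy of the full class of exponentially fading-memory systems (Pan et al., 2024), but there it constrains RNNs as well. The lower bounds of Song (2026) arise from long memory, whereas (1) is one-dependent.

The closest separations are those of Cohen et al. (2016) and Khrulkov et al. (2018), who use rank to compare exact representations by generic tensor networks. We borrow the interlaced splitting of dates from the latter. Eldan and Shamir (2016) separate depths using specially constructed targets of growing dimension. Elbrächter and Petersen (2026) separate networks from dictionaries on function classes of fixed dimension. Our use of many plane waves against a fixed basis goes back to Barron (1993), and the role of the mixed Hessian comes from Hörmander (1973). We know of no earlier characterization like (5), and no earlier determination of $\Gamma$.

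Two limits of scope should be noted. Trained deep feedforward networks can unroll a stable recursion (Miller and Hardt, 2019), so no comparable lower bound holds for them. We also do not treat ratio estimators such as Nadaraya–Watson.

## 2 Supporting Lemmas and Their Proofs

Constants $c,C$ may change from line to line. We write $\mathrm i=\sqrt{-1}$ and $\widehat u(\lambda)=\int u(w)e^{-\mathrm i\lambda w}dw$. Let $\mathcal T_\omega$ denote the real trigonometric polynomials on $\mathbb R^D$ whose frequencies $\xi\in\mathbb Z^D$ satisfy $|\xi|_1\le\omega$.

A *window* is a smooth function $\psi$, compactly supported in $(-1,1)$, with $\|\psi^{(j)}\|_\infty\le C(Cj^2)^j$ for $j\ge1$. The standard bump construction gives a window equal to one on any prescribed compact subset.

Lemmas 1–3 are known.

**Lemma 1** (Merlevède et al., 2009, in the form of Lemma 6 in the supplement of Chen et al., 2026). *Let $D_t$ be stationary, centered and bounded, with $\alpha(j)\le e^{-\kappa j}$. For $n\ge2$ and $x\ge1$, with probability at least $1-2e^{-x}$,*

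$$\Big|\sum_{t=1}^nD_t\Big|\le C\Big(\sqrt{xn\log n\,\operatorname{Var}D_1}+x\log^2n\Big),$$

*where $C$ depends only on $\kappa$ and the bound on $D_t$.*

**Lemma 2** (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). *Fix a $\beta$-Hölder ball on a cube in $\mathbb R^{d_0}$. For each $\tau\ge2$ there is a set of at most $\exp(C\tau\log^3\tau)$ ReLU networks, each with at most $C\tau\log\tau$ nonzero weights, that approximates every member of the ball uniformly within $C\tau^{-\beta/d_0}$.*

**Lemma 3** (Bernstein's inequalities, applied along lines; Boas, 1954). *For $v\in\mathcal T_\omega$ and real $x,x',y$,*

$$|v(x+\mathrm iy)|\le\|v\|_\infty e^{\omega|y|_\infty},\qquad|v(x)-v(x')|\le\omega\|v\|_\infty|x-x'|_\infty.$$

These three results enter only the upper bounds. Both lower bounds use Lemma 4. Lemmas 5 and 6 then show that an accurate shallow forecaster forces the Fourier transform of $f$ to decay. Lemmas 7 and 8 construct the optimal sieve, and Lemma 9 controls estimation error.

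**Lemma 4.** *Let $Q\subset\mathbb R^D$ be a box, and let $\Pi$ be an orthogonal projection of rank at most $M$ in $L^2(Q)$. If a random vector $\Xi$ has density at most $\pi_0$, then*

$$\mathbb E\big\|\Pi e^{\mathrm i\Xi^\top x}\big\|^2_{L^2(Q)}\le M(2\pi)^D\pi_0.$$

*Proof.* Extend an orthonormal basis $v_j$ of the range by zero outside $Q$. By Plancherel's identity, $\mathbb E|\widehat v_j(\Xi)|^2\le\pi_0\int|\widehat v_j|^2=\pi_0(2\pi)^D$. Sum over $j$. □

For the next two lemmas, impose Assumption 1 and index time backwards. Set $y_j=Y_{t-1-j}$, $w_j=\varepsilon_{t-1-j}$ and $\phi=-f$. Then

$$w_j=y_j+\phi(w_{j+1}),\qquad m_t=f(y_0+S),\qquad S:=\phi(w_1).$$

Given $b$ and $L$, let $n=2bL$ and hold $(w_j)_{j>n}$ fixed, so that $S$ is a function of $(y_1,\dots,y_n)$. Changing this vector by at most $h$ in the sup norm changes $S$ and each of $w_1,\dots,w_n$ by at most $C_0h$, where $C_0=(1-\theta)^{-1}$. Select the interlaced coordinates

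$$x=(y_{i_1},\dots,y_{i_L}),\quad z=(y_{j_1},\dots,y_{j_L}),\qquad i_a=(2a-1)b,\quad j_a=2ab.$$

**Lemma 5.** *There are a nondegenerate compact interval $I\subset(-1,1)$ and a constant $C$, independent of $b$ and $L$, such that the following hold wherever $w_1,\dots,w_n\in I$:*

*(i) $|\det\partial_x\partial_zS|\ge\exp(-CbL^2)$.*

*(ii) The third derivative of $S$ in any direction $v$ with $|v|_\infty\le1$ has modulus at most $C$.*

*Proof.* By Assumption 1 there is a point $w^*$, interior to an interval on which $\phi$ is $C^3$, with $\phi'(w^*)\phi''(w^*)\ne0$. Take $I$ to be a small interval centered there, and put $\chi=\phi''/\phi'$.

(i) Let $P_j=\partial S/\partial y_j=\prod_{l=1}^j\phi'(w_l)$. The derivative $\partial w_l/\partial y_i$ equals $P_i/P_l$ for $l\le i$ and vanishes for $l>i$. Hence

$$\frac{\partial^2S}{\partial y_i\partial y_j}=P_iP_j\,c_{\min(i,j)},\qquad c_i:=\sum_{l=1}^i\frac{\chi(w_l)}{P_l},\quad c_0:=0.$$

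This is a single-pair matrix in the sense of Gantmacher and Krein (2002), and its interlaced minor factorizes. Indeed, differencing consecutive columns of $(c_{\min(i_a,j_{a'})})_{a,a'}$ leaves a lower triangular matrix with diagonal $c_{i_a}-c_{i_a-b}$. Therefore

$$\det\partial_x\partial_zS=\prod_{a=1}^LP_{j_a}\cdot P_{i_a}(c_{i_a}-c_{i_a-b}). \tag{6}$$

Moreover,

$$P_i(c_i-c_{i-b})=\sum_{u=0}^{b-1}\chi(w_{i-u})\prod_{l=i-u+1}^{i}\phi'(w_l).$$

When every $w_l$ equals $w^*$, this geometric sum has modulus at least $|\chi(w^*)|(1-\theta)/2$. Suppose that $\chi$ and $\phi'$ vary by at most $\eta$ on $I$. Then the sum differs from its value at $w^*$ by at most $\eta\sum_{u\ge0}(\theta^u+|\chi(w^*)|u\theta^{u-1})$. For small $I$ it is therefore bounded away from zero, uniformly in $b$. Since also $|P_{j_a}|\ge c^{2bL}$, (6) gives the claim.

(ii) Let dots denote derivatives in the direction $v$. With the derivatives of $\phi$ evaluated at $w_{l+1}$,

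$$\dot w_l=v_l+\phi'\dot w_{l+1},\qquad \ddot w_l=\phi'\ddot w_{l+1}+\phi''\dot w_{l+1}^2,$$

$$\dddot w_l=\phi'\dddot w_{l+1}+3\phi''\dot w_{l+1}\ddot w_{l+1}+\phi'''\dot w_{l+1}^3.$$

The recursions start from $\dot w_n=v_n$ and $\ddot w_n=\dddot w_n=0$. Since $|\phi'|\le\theta$, the three sequences are in turn bounded independently of $n$. The same follows for $S=\phi(w_1)$. □

The next lemma is the central inequality.

**Lemma 6.** *For every window $\psi$ there is a constant $C_1$ such that, for all $N\ge3$ and $1\le b\le\log N$, with $\Lambda=\sqrt{b\log N}$,*

$$\sup_{|\lambda|\ge\exp(C_1\Lambda)}\big|\widehat{f\psi}(\lambda)\big|\le e^{C_1\Lambda}\,\mathcal E(N,b)^{1/2}+\frac{C_1}N. \tag{7}$$

*Proof.* Fix $g\in\mathcal G(N,b)$ and $|\lambda|\ge e^{C_1\Lambda}$. We take $C_1$ large; the other constants in the proof do not depend on it. Set

$$L=\big\lceil\sqrt{b^{-1}\log N}\,\big\rceil,\qquad h=|\lambda|^{-2/5}.$$

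Then $\Lambda\ge1$, $bL\le2\Lambda$ and $\Lambda L\ge\log N$. Let $K\subset(-1,1)$ be a compact neighborhood of the support of $\psi$.

*Step 1: Selecting a cube.* Conditional on $(w_j)_{j>n}$, the map $(w_0,\dots,w_n)\mapsto(y_0,\dots,y_n)$ is a composition of shears and preserves Lebesgue measure. Hence the conditional density of $(y_0,\dots,y_n)$ is at least $c^{n+1}$ wherever $w_0\in K$ and $w_1,\dots,w_n\in I$.

Freeze all variables other than $(y_0,x,z)$, and tile the $(x,z)$-space by cubes of side $h$. Retain the cubes containing a point at which $w_1,\dots,w_n$ all lie in the middle half of $I$. On a retained cube they all lie in $I$, because $C_0h\le|I|/4$.

The volume of the retained cubes, integrated over the frozen coordinates among $y_1,\dots,y_n$, is at least $(|I|/2)^n$. Since $n\le4\Lambda$, averaging gives values of the frozen variables and a retained cube $Q$ with

$$\frac1{|Q|}\int_Q\int_{y_0+S\in K}|g-f(y_0+S)|^2\,dy_0\,dx\,dz\le e^{C\Lambda}R(g)+N^{-2}. \tag{8}$$

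Write $\|\cdot\|_Q$ for the $L^2$ norm under the uniform distribution on $Q$.

*Step 2: The forecaster has low rank.* Any $b$ consecutive dates contain at most one of the unfrozen coordinates. So a product unit has the form $A(y_0,x)A'(z)$. A ridge unit has the form $\sigma(A(y_0,x)+A'(z))$ with $|A'|\le N$. In the latter, round $A'$ to one of $2N^4$ equally spaced values. This changes the unit by at most $N^{-2}$ and turns it into a sum of $2N^4$ products. Thus $g$ is uniformly within $1/N$ of

$$\widetilde g=\sum_{i=1}^MA_i(y_0,x)A_i'(z),\qquad M\le2N^5.$$

With $\widetilde g$ in place of $g$, the square root of the left side of (8) is at most $\Delta:=e^{C\Lambda}R(g)^{1/2}+3/N$.

*Step 3: The phase has high rank.* We claim that, for every $\gamma\in\mathbb C$ and every sum $G$ of $M$ products of a function of $x$ and a function of $z$,

$$\|\gamma e^{\mathrm i\lambda S}-G\|_Q\ge|\gamma|/2. \tag{9}$$

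It suffices to take $\gamma=1$. Let $\widetilde S$ be the quadratic Taylor polynomial of $S$ at the center of $Q$, and let $H$ be its mixed Hessian. By Lemma 5(ii),

$$|e^{\mathrm i\lambda S}-e^{\mathrm i\lambda\widetilde S}|\le C|\lambda|h^3=C|\lambda|^{-1/5}\le1/4.$$

The function $e^{\mathrm i\lambda\widetilde S}$ equals $e^{\mathrm i\lambda x^\top Hz}$ times unimodular functions of $x$ alone and of $z$ alone. These factors can be absorbed into $G$. As $z$ varies, $G(\cdot,z)$ stays in a fixed space of dimension at most $M$. Applying Lemma 4 with $\Xi=\lambda Hz$ and $z$ uniform gives

$$\|e^{\mathrm i\lambda\widetilde S}-G\|_Q^2\ge1-\frac{M(2\pi)^L}{(|\lambda|h^2)^L|\det H|}.$$

Now $|\lambda|h^2=|\lambda|^{1/5}$. By Lemma 5(i), the fraction is at most $M\exp(-(C_1/5-C)\Lambda L)\le MN^{-7}\le1/4$. This proves (9).

*Step 4: Isolating one frequency.* Define

$$U(s)=\int f(w)\psi(w-s)e^{-\mathrm i\lambda w}dw,\qquad J=\lceil\log N\rceil\le2\Lambda^2,$$

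and let $S^*$ be the value of $S$ at the center of $Q$. For $j<J$ and $|s|\le jC_0h$, a change of variables gives

$$\int f(y_0+S)\,\psi^{(j)}(y_0+S^*-s)\,e^{-\mathrm i\lambda y_0}dy_0=(-1)^je^{\mathrm i\lambda S}\,U^{(j)}(s+S-S^*).$$

Since $|S-S^*|\le C_0h$ and $JC_0h$ is small, the integrand is supported where $y_0+S\in K$.

Replacing $f(y_0+S)$ by $\widetilde g$ in this integral produces a sum of $M$ products in $(x,z)$. By the Cauchy–Schwarz inequality, it changes the result by at most $\Delta\|\psi^{(j)}\|_2$ in $\|\cdot\|_Q$. Put $a_j=\sup_{|s|\le jC_0h}|U^{(j)}(s)|$. Replacing $U^{(j)}(s+S-S^*)$ by the constant $U^{(j)}(s)$ costs at most $C_0h\,a_{j+1}$. Hence (9) yields

$$a_j\le2\Delta\|\psi^{(j)}\|_2+2C_0h\,a_{j+1},\qquad 0\le j<J.$$

Also $a_J\le C\|\psi^{(J)}\|_2$. For large $C_1$ the quantity $hJ^2$ is as small as we wish, so $(2C_0h)^j\|\psi^{(j)}\|_2\le Ce^{-j}$ for $j\le J$. Iterating,

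$$|\widehat{f\psi}(\lambda)|=a_0\le C\Delta+Ce^{-J}.$$

Taking the infimum over $g$ gives (7). □

We turn to the upper bounds, for which it is convenient to make the recursion periodic.

**Definition 3.** *A periodic system consists of maps $\Phi:\mathbb R^D\times\mathbb R^d\to\mathbb R^D$ and $v_0:\mathbb R^D\to\mathbb R$, $2\pi$-periodic in every argument, with $|\Phi(s,u)-\Phi(s',u)|_\infty\le\vartheta|s-s'|_\infty$ for some $\vartheta<1$. It is of type (a) if both maps are in $C^\beta$ with $\beta>1$. It is of type (b) if their partial derivatives of each order $j\ge1$ are bounded by $e^{Cj^2}$.*

In the next two lemmas, constants and function spaces depend on the system only through its dimensions, $\vartheta$, and bounds on these norms. The first lemma says that one step of the recursion lowers frequencies by almost the factor $\vartheta$, up to a small error.

**Lemma 7.** *Fix $\varrho\in(\vartheta,1)$. For type (a), let $E(\nu)=\nu^{-\beta_2}$ with any fixed $\beta_2\in(1,\beta)$. For type (b), let $E(\nu)=\exp(-c_0\log^2\nu)$ with $c_0>0$ sufficiently small. There are $a_0\in(0,1]$ and $\nu_0$ with the following property. For $\omega\ge1$ and $\nu\ge\max(\nu_0,\varrho\omega)$, there is a linear map $K_\nu$ such that*

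$$\|v\circ\Phi-K_\nu v\|_\infty\le\omega E(\nu)\|v\|_\infty\quad\text{for all }v\in\mathcal T_\omega,$$

*and $K_\nu v$ is a trigonometric polynomial in $(s,u)$ whose frequencies $(\xi,\zeta)$ satisfy $|\xi|_1+a_0|\zeta|_1\le\nu$. Moreover, $v_0$ is within $E(\nu)$ of $\mathcal T_\nu$ for $\nu\ge\nu_0$.*

*Proof.* Choose a real even kernel $\varphi$ whose Fourier transform is smooth, supported in the $\ell^1$ unit ball, and equal to one near zero. Put $\mu=\nu/\log^3\nu$ and $\Phi_\mu(x)=\int\Phi(x-w/\mu)\varphi(w)dw$.

For type (a), the vanishing moments of $\varphi$ give $\|\Phi-\Phi_\mu\|_\infty\le C\mu^{-\beta}$. For type (b), optimizing the number of integrations by parts bounds the Fourier coefficients of $\Phi$ by $C\exp(-c\log^2|\xi|_1)$. Hence $\|\Phi-\Phi_\mu\|_\infty\le C\exp(-c\log^2\mu)$. In both cases the error is at most $E(\nu)/2$ for large $\nu$. The same smoothing proves the assertion about $v_0$. By Lemma 3,

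$$\|v\circ\Phi-v\circ\Phi_\mu\|_\infty\le\omega E(\nu)\|v\|_\infty/2.$$

The map $\Phi_\mu$ is entire, and

$$\nabla\Phi_\mu(x+\mathrm iy)=\int\nabla\Phi(x-w/\mu)\,\varphi(w+\mathrm i\mu y)\,dw.$$

For $|y|_\infty\le1/\mu$, the kernels $\varphi(\cdot+\mathrm i\mu y)$ integrate to one and decay rapidly, uniformly in $y$. Since $\nabla\Phi$ is Hölder continuous, $\nabla\Phi_\mu(x+\mathrm iy)=\nabla\Phi(x)+o(1)$ uniformly.

Consequently, on the tube $|\operatorname{Im}s|_\infty\le1/\mu$, $|\operatorname{Im}u|_\infty\le a_0/\mu$,

$$|\operatorname{Im}\Phi_\mu|_\infty\le(\vartheta+Ca_0+o(1))/\mu\le\varrho'/\mu,\qquad\varrho':=(\vartheta+\varrho)/2,$$

provided $a_0$ is small and $\nu$ is large. Lemma 3 and a shift of contours bound the $(\xi,\zeta)$ Fourier coefficient of $v\circ\Phi_\mu$ by

$$\|v\|_\infty\exp\big((\varrho'\omega-|\xi|_1-a_0|\zeta|_1)/\mu\big).$$

Let $K_\nu v$ be the partial sum over $|\xi|_1+a_0|\zeta|_1\le\nu$. Since $\varrho'\omega\le(\varrho'/\varrho)\nu$, the omitted terms total at most $C\nu^{D+d}\exp(-c\log^3\nu)\|v\|_\infty$. This is below $E(\nu)\|v\|_\infty/2$ for large $\nu$. □

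**Lemma 8.** *Suppose that $s_t\in[-1,1]^D$ satisfies $s_{t+1}=\Phi(s_t,Z_t)$. Fix $\varrho\in(\vartheta,1)$, $\epsilon\in(0,1)$ and, for type (a), $\beta_1\in(1,\beta)$. Put $a=\log(1/\varrho)$. For each $n\ge1$ there is a space $V_n$, spanned by trigonometric monomials in $J=\lceil n/a\rceil$ lags of $Z_t$, that contains a function $g$ with*

$$\|g\|_\infty\le C,\qquad|g-v_0(s_t)|\le Ce^{-(1-\epsilon)n}.$$

*Its dimension satisfies*

$$\log\dim V_n\le\begin{cases}dn^2/(2a\beta_1^2)+Cn,&\text{for type (a)},\\ Cn,&\text{for type (b)}.\end{cases}$$

*Proof. Step 1: One period.* For type (a), choose $\beta_2\in(\beta_1,\beta)$. Fix a large $A\ge\nu_0$. For $\omega\ge A$, put $\bar\omega=\max(\varrho\omega,A)$ and define on $\mathcal T_\omega$

$$\Delta_0=K_{\bar\omega},\qquad\Delta_l=K_{e^l\bar\omega}-K_{e^{l-1}\bar\omega}\quad(l\ge1).$$

Then $v\circ\Phi=\sum_l\Delta_lv$. By Lemma 7, the operator norms with respect to $\|\cdot\|_\infty$ satisfy

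$$\|\Delta_0\|\le1+\omega E(\bar\omega),\qquad\|\Delta_l\|\le2\omega E(e^{l-1}\bar\omega).$$

Assign cost zero to $l=0$. Assign to $l\ge1$ the cost $\beta_1l$ for type (a), and $\frac12c_0\log^2(e^l\bar\omega)$ for type (b). Since $\omega\le\bar\omega/\varrho$,

$$\sum_{l\ge0}\|\Delta_l\|e^{\mathrm{cost}}\le e^{\epsilon a} \tag{10}$$

for all $\omega\ge A$, once $A$ is large. Indeed, the sum is at most $1+CA^{1-\beta_2}$ for type (a), and at most $1+C\exp(-c\log^2A)$ for type (b).

Likewise, the last assertion of Lemma 7 gives $v_0=\sum_lv_{0,l}$ with $v_{0,l}\in\mathcal T_{Ae^l}$ and $\sum_l\|v_{0,l}\|_\infty e^{\mathrm{cost}}\le C$. Here costs are computed with $\bar\omega=A$.

*Step 2: Expansion over paths.* Let

$$F(u_1,\dots,u_J)=v_0\big(\Phi(\cdots\Phi(\Phi(0,u_J),u_{J-1})\cdots,u_1)\big).$$

At $u_j=Z_{t-j}$, contraction gives $|F-v_0(s_t)|\le C\vartheta^J\le Ce^{-n}$.

Decompose $v_0$, apply Step 1 in the state variable $J$ times, and finally set the state to zero. This writes $F=\sum_{\mathbf l}F_{\mathbf l}$ over paths $\mathbf l=(l_0,\dots,l_J)$, whose state frequencies are

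$$\omega_0=Ae^{l_0},\qquad\omega_j=e^{l_j}\max(\varrho\omega_{j-1},A).$$

The operators are linear and do not act on the inputs introduced earlier. Hence $F_{\mathbf l}$ has degree at most $\omega_j/a_0$ in $u_j$ for every $j$.

Let the cost of a path be the sum of the costs of its steps. By (10),

$$\sum_{\mathbf l}\|F_{\mathbf l}\|_\infty e^{\mathrm{cost}(\mathbf l)}\le Ce^{\epsilon n}.$$

Let $g$ be the sum over paths of cost at most $n$. Then $\|F-g\|_\infty\le Ce^{-(1-\epsilon)n}$. Let $V_n$ be spanned by all monomials that obey the degree bounds of some retained path.

*Step 3: Counting.* A retained path has $\sum_jl_j\le Cn$, so there are at most $e^{Cn}$ of them. Put $x_j=\log(\omega_j/A)$, so that

$$x_0=l_0,\qquad x_j=l_j+(x_{j-1}-a)_+.$$

Each path contributes at most $\prod_{j\ge1}(3\omega_j/a_0)^d\le\exp(Cn+d\sum_jx_j)$ monomials.

For type (a), $\sum_jl_j\le H:=n/\beta_1$. The quantity $x_j+\sum_{i>j}l_i$ dominates $x_j$ and starts at no more than $H$. From $j$ to $j+1$ it falls by $\min(x_j,a)$. The indices with $x_j\ge a$ therefore contribute at most

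$$\sum_{i\ge0}(H-ia)_+\le\frac{H^2}{2a}+H$$

to $\sum_jx_j$. The remaining indices contribute at most $a(J+1)$.

For type (b), split the path at the indices with $l_j\ge1$. Before the first of them, $x_j=0$. Between them, $x$ falls by $a$ per period until it reaches zero. A segment starting at $j$ thus contributes at most $x_j^2/(2a)+x_j$, which is bounded by a constant times the cost of step $j$. Hence $\sum_jx_j\le Cn$. □

**Lemma 9.** *Consider a process in $\mathcal P$, or one satisfying Assumption 1. Let $\mathcal C$ be a finite, uniformly bounded set of real forecasters using at most $\ell$ lags, where $\ell$ is a sufficiently large multiple of $\log T$. A minimizer $\widehat g$ of $\sum_{t=\ell+1}^T\|Y_t-g\|^2$ over $\mathcal C$ satisfies*

$$\mathbb ER(\widehat g)\le3\min_{g\in\mathcal C}R(g)+CT^{-1}\log^3T\,\log(T|\mathcal C|).$$

*Proof.* By (3), the recursion for $m_t$ started at zero gives a function $\bar m_t$ of $\ell$ lags with $\|\bar m_t-m_t\|\le1/T$. The variables

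$$D_t=\|Y_t-g\|^2-\|Y_t-\bar m_t\|^2$$

are bounded, have mean $R(g)-R(\bar m)$, and have variance at most $C(R(g)+T^{-2})$.

Split them into $\ell+1$ interlaced subsequences, as in the supplement of Chen et al. (2026). Each has $\alpha(j)\le e^{-\kappa j}$. Apply Lemma 1 with $x=\log(T^2|\mathcal C|)$ and take a union bound. With probability at least $1-C/T$, simultaneously for all $g\in\mathcal C$, the sample mean of $D_t$ differs from its expectation by at most

$$\tfrac12R(g)+CxT^{-1}\log^3T.$$

Comparing $\widehat g$ with the minimizer of $R$ gives the bound on this event. On its complement the risk is bounded. □

## 3 Proofs of the Main Results

We use the following periodization twice. For $0<a\le1$ and $a'>a$, convolve a suitably truncated triangle wave with a narrow, even, nonnegative window of integral one. The result is a $2\pi$-periodic, 1-Lipschitz function that equals the identity on $[-a,a]$ and takes values in $[-a',a']$. Its $j$th derivative is bounded by $C(Cj^2)^j$.

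**Proof of Theorem 1.** (i) Take $\Lambda$ and $L$ as in Lemma 6, and let $G=\lfloor N^{1/L}\rfloor\ge e^{\Lambda/2}/2$. For $0\le a<L$, the block $(y_{ab},\dots,y_{ab+b-1})$ determines a $\theta^b$-Lipschitz map taking $w_{(a+1)b}$ to $w_{ab}$.

Start from zero in place of $w_{Lb}$ and apply these maps. After each one, round to the nearest midpoint of a partition of $[-1,1]$ into $G$ equal intervals. The result $\widetilde w_0$ satisfies

$$|\widetilde w_0-w_0|\le\theta^{bL}+C_0/G\le Ce^{-c\Lambda}.$$

There are $G^L\le N$ possible sequences of rounded states. The indicator of each sequence is a product of $L$ functions, one for each block. Hence $f(\widetilde w_0)\in\mathcal G(N,b)$, which proves (i).

(ii) Suppose that $f$ has a knot. Take a window supported close to it and equal to one near it. Integration by parts on each side gives $|\widehat{f\psi}(\lambda)|\ge c\lambda^{-\nu}$ for some $\nu>0$ and all large $\lambda$.

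For a large fixed integer $A$, apply (7) with $N^A$ in place of $N$:

$$\mathcal E(N,b)^{1/2}\ge\mathcal E(N^A,b)^{1/2}\ge e^{-C_1\sqrt A\Lambda}\Big(ce^{-\nu C_1\sqrt A\Lambda}-C_1N^{-A}\Big).$$

Since $1\le\Lambda\le\log N$, we can choose $A$ so that the second term in parentheses is always at most half the first. This gives (4).

If $f$ is merely not $C^\infty$, choose $\psi$ such that $f\psi$ is not $C^\infty$. Then $|\widehat{f\psi}(\lambda_i)|\ge\lambda_i^{-\nu}$ for some $\nu>0$ and some sequence $\lambda_i\to\infty$. Let $N_i$ be the largest $N$ with $e^{C_1\Lambda}\le\lambda_i$. For this $N$ and large $i$ we have $\lambda_i\le e^{2C_1\Lambda}$, so (7) gives (4) along $N_i$.

(iii) Assume a polynomial rate. For large $|\lambda|$, apply (7) with $N=\lfloor\exp(\log^2|\lambda|/(C_1^2b))\rfloor$. This gives $|\widehat{f\psi}(\lambda)|\le C\exp(-c\log^2|\lambda|)$. By Fourier inversion, $f\psi$ is smooth and

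$$\|(f\psi)^{(j)}\|_\infty\le C+C\int_0^\infty e^{(j+1)u-cu^2}du\le e^{Cj^2}.$$

Taking $\psi=1$ near $K$ proves (5).

For the converse, let $B_0\ge1$ bound $|Y_t|$. Put $s_t=\varepsilon_{t-1}/B_0$ and use $Y_t/B_0$ as the input. Then

$$s_{t+1}=Y_t/B_0-f(B_0s_t)/B_0,\qquad m_t=f(B_0s_t).$$

Periodize both arguments, keeping the argument of $f$ in the neighborhood where (5) holds. By Faà di Bruno's formula the resulting system is of type (b). Lemma 8 gives error $Ce^{-n/2}$ using $e^{Cn}$ complex exponentials, each of which is a product unit with $b=1$. □

**Proof of Theorem 2(i).** *Step 1: A random family of models.* Fix $\vartheta\in(0,\theta)$ and set

$$L=\Big\lceil\sqrt{\frac{2\log N}{qd\log(1/\vartheta)}}\,\Big\rceil,\qquad n=qL,\qquad G=n^3,$$

$$\eta=\ell^{-1}G^{-2\beta-3},\qquad\lambda=G^2\eta^{-1}\vartheta^{-L},\qquad\delta=G^{-1}\lambda^{-\beta}.$$

Note that $\delta\le\eta$. All statements below hold for large $N$, uniformly in $\ell$.

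Partition $[-\frac12,\frac12]^d$ into cells of side $1/G$. The *core* of a cell is the concentric cube of side $G^{-1}-G^{-2}$. For each cell $c$, take a smooth function $\chi_c$ with values in $[0,1]$ that is supported in the cell and equals one on its core. Choose it with derivatives of order $j$ bounded by $C_jG^{2j}$.

Single out one cell $c_0$. For the other cells, draw independent vectors $\xi_c$ uniformly from $[1,2]^d$.

Let $(\varepsilon_t,X_t)$ be i.i.d. uniform on $[-\frac12,\frac12]^d$. Only the first coordinate of the conditional mean is nonzero. We denote it by $m_t$ and define

$$m_t=\vartheta m_{t-q}+\eta\sum_{c\ne c_0}\chi_c(Z_{t-1})\,\xi_c^\top Z_{t-1}+\delta\chi_{c_0}(Z_{t-1})\cos\Big(\lambda\sum_{i=1}^qm_{t-i}\Big). \tag{11}$$

Since $m_{t-i}=Y_{1,t-i}-\varepsilon_{1,t-i}$ and $p\ge q$, this has the form (2).

*Step 2: The models belong to $\mathcal P$.* The last two terms of (11) have $C^\beta$ norm $O(1/G)$ and sup norm $O(\eta)$. Hence the smoothness condition and (3) hold. After substituting $Y_{1,t-1}=m_{t-1}+\varepsilon_{1,t-1}$, the recursion is still a contraction in the lagged means. It therefore has a stationary causal solution $P_\xi$, and $|m_t|\le C\eta$.

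Given the past, $Z_t$ is uniform on a unit cube shifted by $m_t$ in the first coordinate. To check mixing, start two copies from different pasts at time zero, and couple each new observation maximally. With $u_s=\mathbb E|m_s-m_s'|$, we have $\mathrm P(Z_s\ne Z_s')\le u_s$ for $s\ge1$. For $s\ge2$, (11) gives

$$u_s\le\vartheta u_{s-q}+\delta\lambda\sum_{i=1}^qu_{s-i}+C\eta u_{s-1}\le\theta\max_{1\le i\le q}u_{s-i}.$$

Thus $\alpha(j)\le C\eta\theta^{j/q}\le e^{-\kappa j}$, and $P_\xi\in\mathcal P$.

A similar coupling shows that the law of any $\ell$ or fewer consecutive observations is within $C\ell\eta\le1/8$, in total variation, of the i.i.d. uniform law $P_0$.

*Step 3: The forecast contains a plane wave.* Put $x=(x_1,\dots,x_n)$ with $x_i=Z_{t-1-i}$. Let $Q$ range over products of the cores of $n$ distinct cells $c_1,\dots,c_n$, none equal to $c_0$. These boxes are disjoint, and their total volume tends to one.

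Condition on the past up to time $t-n-2$. Consider the set where $x\in Q$ and $Z_{t-1}$ lies in the core of $c_0$. There the conditional density of $(Z_{t-1},x)$ equals one, because $|m_s|<1/(2G^2)$. Unrolling (11) on this set gives

$$m_t=(\text{an affine function of }x)+\delta\cos(\Xi^\top x+\gamma),\qquad\Xi=\big(\lambda\eta\,\vartheta^{\lfloor(i-1)/q\rfloor}\xi_{c_i}\big)_{i\le n},$$

where $\gamma$ does not depend on $x$.

Because the cells are distinct, $\Xi$ is uniform on a box, with density $\pi_0=G^{-2dn}\vartheta^{qdL(L+1)/2}$. Since $|Q|\ge(2G)^{-dn}$, the choice of $L$ gives

$$\frac{|Q|}{(2\pi)^{dn}\pi_0}\ge\Big(\frac G{4\pi}\Big)^{dn}N\ge64(N+dn+1). \tag{12}$$

Integrating over the first coordinate of $x$ also shows that $\int_Q\cos^2(\Xi^\top x+\gamma)dx\ge3|Q|/8$ for every $\gamma$.

*Step 4: No fixed space captures the wave.* Fix a feature space $V$. Let $w=(Z_{t-n-2},\dots,Z_{t-\ell})$, which may be empty. Given $Q$, $Z_{t-1}$ and $w$, let $\Pi$ be the projection in $L^2(Q)$ onto the span of the affine functions and the first coordinates of the members of $V$. This projection does not depend on $\xi$.

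Call $(\xi,Q,Z_{t-1},w)$ *good* if $\|\Pi e^{\mathrm i\Xi^\top x}\|^2\le|Q|/8$. By Lemma 4, (12) and Markov's inequality, for each $(Q,Z_{t-1},w)$ this has probability at least $7/8$ over $\xi$.

The projection commutes with taking real parts. So at a good configuration, for every $\gamma$ and every $g\in V$,

$$\int_Q|g_1-m_t|^2dx\ge\delta^2|Q|\big(\tfrac38-\tfrac18\big).$$

It follows that

$$\inf_{g\in V}R_{P_\xi}(g)\ge\frac{\delta^2}4\sum_Q|Q|\int_{\mathrm{core}(c_0)}P_\xi\big(w:(\xi,Q,z,w)\text{ is good}\big)\,dz.$$

Replace $P_\xi$ by $P_0$ in the integrand, at a cost of at most $1/8$, and average over $\xi$. The averaged integrand is at least $3/4$. Hence some $\xi$ satisfies

$$\inf_{g\in V}R_{P_\xi}(g)\ge c\,\delta^2G^{-d}\ge\ell^{-2\beta}G^{-C}\vartheta^{2\beta L}.$$

Finally, $\log G=O(\log\log N)$. Letting $\vartheta\uparrow\theta$ gives the constant $\Gamma$. □

**Proof of Theorem 2(ii).** Fix $\vartheta\in(\theta^{1/q},1)$ and a small $\iota\le1/2$. Define the state

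$$s_t=\Big((\iota\vartheta^im_{t-i})_{0\le i<q},\ (\vartheta^iZ_{t-1-i})_{0\le i<p-1}\Big)\in[-1,1]^D.$$

Since $p\ge q$, (2) gives a recursion $s_{t+1}=\Phi(s_t,Z_t)$. The shifted coordinates are $\vartheta$-Lipschitz in $s_t$. The new conditional mean enters with Lipschitz constant at most $\theta\vartheta^{1-q}+C\iota$, which is below $\vartheta$ for small $\iota$.

Periodize every argument of $\Phi$ and of the linear maps that read the coordinates of $m_t$ from $s_t$. This gives systems of type (a), with bounds uniform over $\mathcal P$.

Apply Lemma 8 to each output coordinate. The total dimension is at most $N$ for some $n=(\beta_1-o(1))\sqrt{2a\log N/d}$, and the risk is at most $Ce^{-2(1-\epsilon)n}$. Now let $\epsilon\downarrow0$, $\beta_1\uparrow\beta$ and $a\uparrow q^{-1}\log(1/\theta)$ sufficiently slowly. This proves the approximation bound.

For estimation, take $N=\lfloor T\exp(-\log^{2/3}T)\rfloor$. The approximant is bounded on the whole torus, so its Fourier coefficients are bounded. Let $\mathcal C$ consist of the members of the space with coefficients in $T^{-2}\mathbb Z$ and sup norm at most a large constant. Rounding the approximant changes it by $O(1/T)$, and $\log|\mathcal C|\le CN\log T$. Lemma 9 completes the proof. □

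**Proof of Proposition 1.** For each network $\widetilde f$ from Lemma 2, applied coordinatewise on a sufficiently large cube, define an RNN by

$$\widetilde m_s=\operatorname{clip}\widetilde f\big(Y_{s-1},\dots,Y_{s-p},\,Y_{s-1}-\widetilde m_{s-1},\dots,Y_{s-q}-\widetilde m_{s-q},\,X_{s-1}\big).$$

Here clipping is to a fixed cube containing the range of $m_t$. The recursion starts from zero $C\log T$ periods before the forecast.

If $\|\widetilde f-f\|_\infty\le C\tau^{-\beta/d_0}$, then (3) gives

$$|\widetilde m_s-m_s|_\infty\le C\tau^{-\beta/d_0}+\theta\max_{1\le i\le q}|\widetilde m_{s-i}-m_{s-i}|_\infty.$$

The approximation risk is therefore $O(\tau^{-2\beta/d_0}+T^{-2})$. Lemma 9 adds $O(\tau T^{-1}\log^6T)$. Take $\tau\asymp T^{d_0/(2\beta+d_0)}$. Under Assumption 1, the same argument applies with $\beta=d_0=1$. □
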